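# A Short Proof of the Regret Bound for Online Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We consider a Markov decision process with known dynamics whose rewards change arbitrarily over time. Even-Dar, Kakade, and Mansour showed that running an expert algorithm in every state gives a regret bound that is independent of the number of states. We give a short proof of their theorem, for the same algorithm and with the same constants. Earlier analyses show that the learner tracks the stationary distribution of its current policy. We need no such estimate. Instead, we compare the learner with itself one time step later.

*Key words:* Markov decision process; no-regret algorithms; mixing time

*MSC2000 subject classification:* Primary: 90C40, 68T05; secondary: 68Q32

## 1. Introduction.

In the experts problem, a decision affects only the reward of the current round. In a Markov decision process (MDP), it also affects the states in which later rewards are collected. The online MDP of Even-Dar et al. [3] combines the arbitrary rewards of the first model with the dynamics of the second. Their main result [3, Theorem 5.1] concerns an algorithm called MDP-E. Its average reward over $T$ steps is within $O(\tau^2\sqrt{\log|A|/T})$ of that of the best stationary policy, where $\tau$ is the mixing time and $A$ is the action set.

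The purpose of this paper is to derive that theorem from one identity and one elementary lemma. The whole proof consists of Lemma 2.1, its corollary, and §4.1, and it relies on no outside result.

### 1.1. Our proof: Motivation.

The original analysis first treats an idealized setting, in which the learner receives at time $t$ the long-run average reward of its current policy. To return to the real process, it must then prove that the learner's state distribution stays close to a moving target, the stationary distribution of that policy.

We apply the Bellman equation directly to the learner's state distribution $p_t$. The long-run average reward cancels, and the regret of round $t$ becomes exactly

$$(\text{regret of the experts in round } t)+h_t(p_{t+1})-h_t(p_t),$$

where $h_t$ is the current value function. The last two terms do not telescope, because $h_t$ changes with the rewards. However, $p_2,p_3,\ldots$ is itself a run of the MDP, and its policies are those of the run $p_1,p_2,\ldots$ shifted by one step. It therefore suffices to know that runs with similar policies stay close. The same fact also bounds the value functions and the effect of the initial distribution, so it is the only estimate we prove.

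### 1.2. Related work.

The later analyses of this model that we know of retain the passage through the idealized setting. Neu et al. [10] reanalyzed MDP-E with exponential weights and obtained a dependence of $\tau^{3/2}$ on the mixing time. Guan et al. [4] made the passage into a general method, which they call stationarization. It also underlies the algorithms of Dick et al. [2], Rivera Cardoso et al. [11], and Zhao et al. [12], which optimize over stationary distributions.

The shortest earlier route that we know bounds the tracking error by the total movement of the stationary distributions, as in [2] and [12, Theorem 7]. For MDP-E, one must follow this with a perturbation bound for stationary distributions in terms of policies. The original proof [3, Lemma 5.2] instead compares the current policy with every earlier one and sums the discounted errors. Our proof needs none of these steps. It replaces them by a second application of the lemma that bounds the value functions.

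Our tools are standard. Lemma 2.1 is a perturbation bound of a familiar kind (see Mitrophanov [8]), and its one-step inequality appears in the proof of [3, Lemma 5.2]. Equation (5) below is the calculation behind the performance difference lemma (Kakade [6], and [3, Lemma 4.1]). Applying the Bellman equation along the actual trajectory is common when the rewards are fixed, where the resulting terms telescope within episodes (Jaksch et al. [5]). Moulin and Neu [9] bound a term resembling ours, which involves the discounted occupancy measures of consecutive policies under a fixed reward. What is new here, to our knowledge, is the use of identity (7) and the one-step shift to remove the idealized setting from the analysis.

## 2. The model.

We use the model of [3]. There are finite sets $S$ of states and $A$ of actions, and an initial distribution $d_1$. Action $a$ in state $s$ leads to a next state with known distribution $P_{sa}$. The reward functions $r_1,\ldots,r_T\colon S\times A\to[0,1]$ form an arbitrary fixed sequence, and the learner sees all of $r_t$ after acting at time $t$.

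A policy $\pi$ assigns to each state $s$ a distribution $\pi(\cdot\mid s)$ over actions. Its transition matrix $P^\pi$ has rows $\sum_a\pi(a\mid s)P_{sa}$. Distributions are row vectors, and the distance between policies is

$$\|\pi-\pi'\|=\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1.$$

A distribution or a policy in place of an argument denotes an average:

$$g(d)=\sum_s d(s)g(s),\qquad f(s,\pi)=\sum_a\pi(a\mid s)f(s,a),\qquad f(d,\pi)=\sum_s d(s)f(s,\pi).$$

The *span* of a function is its maximum minus its minimum.

A *run* is given by an initial distribution $p_1$ and policies $\sigma_1,\sigma_2,\ldots$. Its state distributions are $p_{t+1}=p_tP^{\sigma_t}$, and its expected reward at time $t$ is $r_t(p_t,\sigma_t)$. The return of an algorithm $\mathcal A$ that plays these policies is

$$V(\mathcal A)=\frac1T\sum_{t=1}^T r_t(p_t,\sigma_t),\qquad\text{with } p_1=d_1.$$

We write $V(\pi)$ for the return of playing $\pi$ at every step.

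### 2.1. Mixing time.

As in [3], the *mixing time* is a number $\tau\ge1$ such that, for all policies $\pi$ and distributions $d,d'$,

$$\|dP^\pi-d'P^\pi\|_1\le e^{-1/\tau}\|d-d'\|_1. \tag{1}$$

(In [3], this inequality is presented as a consequence of the unichain property. It is in fact a stronger condition [10]. Since it defines $\tau$, it is the hypothesis of the theorem.)

By (1), the map $d\mapsto dP^\pi$ is a contraction, so its iterates converge geometrically to a unique stationary distribution $d_\pi$. For a reward function $r$ we may thus define the average reward $\eta_r(\pi)=r(d_\pi,\pi)$ and the values

$$Q_{\pi,r}(s,a)=\sum_{t=1}^\infty \mathrm E\bigl[r(s_t,a_t)-\eta_r(\pi)\bigm| s_1=s,\ a_1=a\bigr],$$

where the actions after the first follow $\pi$. Separating the first term gives the Bellman equation

$$r(s,a)=\eta_r(\pi)+Q_{\pi,r}(s,a)-Q_{\pi,r}(P_{sa},\pi). \tag{2}$$

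The next lemma compares two arbitrary runs.

**Lemma 2.1.** *Let $(p_t,\sigma_t)$ and $(p'_t,\sigma'_t)$ be two runs, and let $g_1,\ldots,g_n\colon S\to\mathbb R$ each have span at most $C$. Then*

$$\left|\sum_{t=1}^n\bigl(g_t(p_t)-g_t(p'_t)\bigr)\right|\le \tau C\left(\|p_1-p'_1\|_1+\sum_{t=1}^{n-1}\|\sigma_t-\sigma'_t\|\right).$$

**Proof.** Let $x_t=\|p_t-p'_t\|_1$. We have

$$p_{t+1}-p'_{t+1}=(p_t-p'_t)P^{\sigma_t}+\sum_{s,a}p'_t(s)\bigl(\sigma_t(a\mid s)-\sigma'_t(a\mid s)\bigr)P_{sa},$$

so (1) gives $x_{t+1}\le e^{-1/\tau}x_t+\|\sigma_t-\sigma'_t\|$. Summing over $t<n$ yields

$$(1-e^{-1/\tau})\sum_{t=1}^n x_t\le x_1+\sum_{t=1}^{n-1}\|\sigma_t-\sigma'_t\|.$$

Here $1-e^{-1/\tau}\ge 1/(1+\tau)\ge1/(2\tau)$. Finally, $|g_t(p_t)-g_t(p'_t)|\le Cx_t/2$, because we may subtract from $g_t$ the midpoint of its range. □

**Corollary 2.1.** *For rewards in $[0,1]$:*

(a) *Changing the initial distribution of a run changes its total expected reward, over any horizon, by at most $2\tau$.*

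(b) *The span of $Q_{\pi,r}(\cdot,\pi)$ is at most $2\tau$, and the span of $Q_{\pi,r}$ is at most $3\tau$.*

**Proof.** For (a), take $\sigma'_t=\sigma_t$, $g_t=r_t(\cdot,\sigma_t)$, and $C=1$. For (b), note that $Q_{\pi,r}(s,\pi)-Q_{\pi,r}(s',\pi)$ is the limiting difference between the total expected rewards of $\pi$ from $s$ and from $s'$, so (a) bounds it by $2\tau$. By (2), the span of $Q_{\pi,r}$ is then at most $1+2\tau\le3\tau$. □

## 3. Best expert algorithms.

An expert algorithm selects a distribution $q_t$ over $A$ after seeing the gain functions $g_1,\ldots,g_{t-1}\colon A\to\mathbb R$. The theorem of [3] treats this algorithm as a black box with the following guarantee.

**Assumption 3.1 (Even-Dar et al. [3]).** *If every $g_t$ has span at most $M$, then for all $a$ and $t$,*

$$\sum_{i=1}^T\bigl(g_i(a)-g_i(q_i)\bigr)\le\sqrt{TM\log|A|}\qquad\text{and}\qquad\|q_{t+1}-q_t\|_1\le\sqrt{\frac{\log|A|}{t}}.$$

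In [3], the assumption is stated for gains in $[0,M]$ and is applied to $Q$ values, which can be negative. We have made the necessary translation explicit. Nothing is lost, since subtracting the minimum from each $g_t$ does not change the regret.

We keep the factor $\sqrt M$ in order to prove the theorem exactly as published. Rescaling the gains shows, however, that the best possible regret is proportional to $M$, so the assumption cannot be met when $M$ is large. For this reason we also show, in §4.2, that the published bound holds without the assumption for the weighted majority algorithm (Littlestone and Warmuth [7]). The rest of this section is used only there.

**Algorithm 1. Weighted majority with rate $\lambda>0$**

> Let $q_1$ be uniform on $A$.
>
> After round $t$, set $q_{t+1}(a)$ proportional to $q_t(a)e^{\lambda g_t(a)}$.

**Proposition 1.** *If every $g_t$ has span at most $M$, then weighted majority has regret at most $(\log|A|)/\lambda+\lambda M^2T/8$, and $\|q_{t+1}-q_t\|_1\le\lambda M/2$.*

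**Proof.** For losses in $[0,1]$, exponential weights with rate $\beta$ has regret at most $(\log|A|)/\beta+\beta T/8$ (Cesa-Bianchi and Lugosi [1, Theorem 2.2]). Apply this to the losses $(\max g_t-g_t)/M$ with $\beta=\lambda M$.

For the second claim, let $q^u(a)$ be proportional to $q_t(a)e^{ug_t(a)}$. Its derivative in $u$ is $q^u(a)(g_t(a)-g_t(q^u))$. The $l_1$ norm of this derivative is at most the standard deviation of $g_t$ under $q^u$, which is at most $M/2$. Integrate over $0\le u\le\lambda$. □

## 4. Online MDP: The regret bound.

We now recall the algorithm and state the main theorem.

**Algorithm 2. MDP-E (Even-Dar et al. [3])**

> Keep one expert algorithm $B_s$ for each state $s$. In each round $t$:
>
> 1. Play the policy $\pi_t$ for which $\pi_t(\cdot\mid s)$ is the current distribution of $B_s$.
> 2. Observe $r_t$, and give each $B_s$ the gain function $Q_{\pi_t,r_t}(s,\cdot)$.

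**Theorem 4.1 ([3, Theorem 5.1]).** *Suppose that the algorithms $B_s$ satisfy Assumption 3.1. Then, for all reward functions $r_1,\ldots,r_T$ and every stationary policy $\pi$,*

$$V(\text{MDP-E})\ge V(\pi)-4\tau^2\sqrt{\frac{\log|A|}{T}}-\sqrt{\frac{3\tau\log|A|}{T}}-\frac{4\tau}{T}. \tag{3}$$

### 4.1. The analysis.

The policies of MDP-E depend on the reward functions but not on the states visited. We may therefore regard them as a fixed sequence, and we prove a bound for every such sequence.

**Theorem 4.2.** *Let $\mathcal A$ play the policies $\pi_1,\ldots,\pi_T$. Write $Q_t=Q_{\pi_t,r_t}$, and let*

$$R=\max_{s,a}\sum_{t=1}^T\bigl(Q_t(s,a)-Q_t(s,\pi_t)\bigr),\qquad L=\sum_{t=1}^{T-1}\|\pi_{t+1}-\pi_t\|.$$

*Then, for every stationary policy $\pi$,*

$$T\bigl(V(\pi)-V(\mathcal A)\bigr)\le R+2\tau^2L+4\tau. \tag{4}$$

**Proof.** Start the run of $\pi$ from $d_\pi$, where it remains. Start the run of $\mathcal A$ from $p_1=d_{\pi_1}$, so that its state distributions $p_t$ satisfy $p_2=p_1$. By Corollary 2.1(a), these two changes alter the left side of (4) by at most $4\tau$.

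Let $\eta_t=\eta_{r_t}(\pi_t)$ and $h_t=Q_t(\cdot,\pi_t)$. Average the Bellman equation (2) for $Q_t$ over the state and action at time $t$, once in each run:

$$r_t(d_\pi,\pi)=\eta_t+Q_t(d_\pi,\pi)-h_t(d_\pi), \tag{5}$$

$$r_t(p_t,\pi_t)=\eta_t+h_t(p_t)-h_t(p_{t+1}). \tag{6}$$

Subtracting and summing, we obtain

$$\sum_{t=1}^T\bigl(r_t(d_\pi,\pi)-r_t(p_t,\pi_t)\bigr)=\sum_{t=1}^T\bigl(Q_t(d_\pi,\pi)-h_t(d_\pi)\bigr)+\sum_{t=1}^T\bigl(h_t(p_{t+1})-h_t(p_t)\bigr). \tag{7}$$

The first sum on the right is the average of $\sum_t(Q_t(s,a)-Q_t(s,\pi_t))$ over $s\sim d_\pi$ and $a\sim\pi(\cdot\mid s)$, so it is at most $R$.

The second sum compares the runs $(p_{t+1},\pi_{t+1})$ and $(p_t,\pi_t)$. They have the same initial distribution, and the distances between their policies add up to $L$. Each $h_t$ has span at most $2\tau$ by Corollary 2.1(b), so Lemma 2.1 bounds this sum by $2\tau^2L$. □

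**Proof of Theorem 4.1.** By Corollary 2.1(b), Assumption 3.1 applies with $M=3\tau$. It gives

$$R\le\sqrt{3\tau T\log|A|},\qquad L\le\sum_{t=1}^{T-1}\sqrt{\frac{\log|A|}{t}}\le2\sqrt{T\log|A|}.$$

Substituting in (4) and dividing by $T$ yields (3). □

The proof uses (1) only for $\pi$ and $\pi_1,\ldots,\pi_T$. Thus, as remarked in [3], the mixing times of other policies play no role.

### 4.2. Weighted majority as the expert algorithm.

Theorem 4.2 also gives a bound that does not rest on Assumption 3.1. It has the order $\tau^{3/2}$ obtained by Neu et al. [10].

**Corollary 4.1.** *Let $|A|\ge2$, and let each $B_s$ be weighted majority with rate $\lambda=\sqrt{\log|A|/(4\tau^3T)}$. Then, for all reward functions and every stationary policy $\pi$,*

$$V(\pi)-V(\text{MDP-E})\le\left(\frac72\tau^{3/2}+\frac9{16}\tau^{1/2}\right)\sqrt{\frac{\log|A|}{T}}+\frac{4\tau}{T}.$$

*In particular, (3) holds.*

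**Proof.** Proposition 1 with $M=3\tau$ gives $R\le(\log|A|)/\lambda+9\lambda\tau^2T/8$ and $L\le3\lambda\tau T/2$. Substitute these in (4). The last claim follows from $\frac72\tau^{3/2}\le4\tau^2$ and $\frac9{16}\le\sqrt3$. □

## 5. Conclusions and open problems.

The regret bound for MDP-E follows from the Bellman equation and a single comparison between two runs. Its three terms are the regret of the experts, the effect of shifting the learner's policies by one step, and the effect of the initial distribution. Identity (7) uses no mixing beyond the existence of stationary distributions and of solutions to (2). It would be interesting to know whether it leads to equally short proofs when policies contract only over several steps, or when the learner observes only the reward it collects.
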